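# How Much Can More Data Hurt Maximum Likelihood Estimation of Functionals of Discrete Distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_n(F)$ be the worst case squared error risk of the Maximum Likelihood Estimator (MLE) of a functional $F$, given $n$ samples from a distribution on $S$ symbols. We determine how much this risk can grow when the sample is enlarged from $n$ to $m$. With $\delta=\min\{n/m,\,1-n/m\}$, we prove that
$$\sup_F \frac{R_m(F)}{R_n(F)}\asymp 1+\min\left\{(\delta^2S)^{2/3},\ \delta\sqrt n\right\}$$
for all $S\ge2$ and $m\ge n$, with universal constants and no assumption on $F$. In particular, doubling the sample can multiply the risk by a factor of order $\min\{S^{2/3},\sqrt n\}$, and by no more. The order is attained by an explicit function of the power sums $\sum_ip_i^2$ and $\sum_ip_i^3$. The upper bound rests on a transport estimate for the family sizes of a critical branching process.

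## I. Introduction

The MLE of a functional $F$ of a discrete distribution is $F(P_n)$, where $P_n$ is the empirical distribution. Jiao, Venkat, Han, and Weissman [1] found its worst case risk for the entropy and for the power sums $F_\alpha(P)=\sum_ip_i^\alpha$, with constants that do not depend on the alphabet size. All their rates decrease with $n$. This is what gives meaning to statements such as "the MLE needs $n\gg S$ samples": once a sample size is adequate, so is every larger one.

The minimax risk always has this property, since an estimator may discard observations. The MLE discards none. This raises a question. *If the MLE of some functional is uniformly accurate with $n$ samples, how inaccurate can it be with $m>n$ samples?*

The closest earlier results come from approximation theory. The expectation of the MLE is a Bernstein polynomial, a connection used by Paninski [2] and developed in [1]. For $S=2$ and continuous $F$, the theorem of Totik [3] and Knoop and Zhou [4] makes the worst case bias comparable to a modulus of smoothness, and hence decreasing up to a constant. Adell and Cárdenas-Morales [5] give explicit asymptotic constants. Ditzian and Zhou [6] prove direct and converse estimates on a simplex of fixed dimension. These results concern the bias alone and do not track $S$.

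In statistics, Fukuchi and Sakuma [7] treat further separable functionals under regularity assumptions, and Jiao and Han [8] treat arbitrary continuous functionals when $S=2$. Loog, Viering, and Mey [9] show that the risk of an empirical risk minimizer can increase with $n$ at a fixed distribution. We know of no earlier comparison of the worst case risks of the MLE at two sample sizes that covers arbitrary functionals on large alphabets.

We answer the question up to universal constants, for every $S$, $n$, and $m\ge n$. Section III states the results and Section IV describes the method. Sections V and VI prove the upper and lower bounds, using lemmas proved in the Appendix.

## II. Preliminaries

Let $\mathcal M_S$ be the set of distributions on $\{1,\dots,S\}$, and let $\mathcal M_\infty=\bigcup_S\mathcal M_S$. For $F:\mathcal M_S\to\mathbb R$, put
$$R_n(F)=\sup_{P\in\mathcal M_S}\mathbb E_P\big(F(P_n)-F(P)\big)^2 .$$
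Throughout, $2\le S\le\infty$, $m\ge n\ge1$, and
$$\delta=\frac nm\wedge\Big(1-\frac nm\Big),\qquad \kappa=(\delta^2S)^{1/3}\wedge(\delta^2n)^{1/4}. \tag{1}$$
The first term in $\kappa$ is omitted when $S=\infty$.

*Notation:* $a\wedge b=\min\{a,b\}$. The constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ are universal. For a nonnegative vector $x$, $|x|$ is the sum of its entries and $s(x)$ is the number of nonzero entries. The vector $\mathsf{Poi}(x)$ has independent Poisson entries with means $x_i$, and $e_i$ is the $i$th unit vector. For a signed measure $\lambda$ on $\{1,2,\dots\}$, we write $\mu_r(\lambda)=\sum_yy^r\lambda(y)$. A dot denotes the derivative along a path.

## III. Main results

**Theorem 1 (Upper bounds).** For every $F:\mathcal M_S\to\mathbb R$,
$$R_m(F)\lesssim(1+\kappa^2)\,R_n(F)\qquad\text{and}\qquad \sup_P\mathsf{Var}_P\,F(P_m)\lesssim R_n(F).$$

**Theorem 2 (Lower bounds).** For all $S,n,m$ there is a functional $F$ with $|F|\le1$, which is a continuous function of $F_2$ and $F_3$, such that
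$$R_n(F)\lesssim\frac1{1+\kappa^2}\qquad\text{and}\qquad R_m(F)\gtrsim1 .$$

Together they give the formula in the abstract.

**Corollary 1.** Over all $F$ with $0<R_n(F)<\infty$,
$$\sup_F \frac{R_m(F)}{R_n(F)}\asymp1+\kappa^2 .$$
Along a sequence of triples $(S,n,m)$, this supremum stays bounded if and only if each triple satisfies
$$m-n\lesssim \frac n{\sqrt{S\wedge n}}\qquad\text{or}\qquad m\gtrsim n\sqrt{S\wedge n}.$$

Thus a few extra samples are harmless, and so are very many. Every amount in between damages the MLE of some functional. For $S\le n$, the first threshold has the same order $n/\sqrt S$ as the threshold for sample amplification [10].

| New sample size | Largest growth of the risk | When $S=\infty$ |
|---|---|---|
| $m=n+r$, $r\le n$ | $1+\min\{(r^2S/n^2)^{2/3},\ r/\sqrt n\}$ | $1+r/\sqrt n$ |
| $m=2n$ | $\min\{S^{2/3},\sqrt n\}$ | $\sqrt n$ |
| $m\ge2n$ | $1+\min\{(n^2S/m^2)^{2/3},\ n^{3/2}/m\}$ | $1+n^{3/2}/m$ |

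The functional in Theorem 2 depends on $n$. On unbounded alphabets, one fixed functional shows the full effect infinitely often.

**Corollary 2.** For each $0<\gamma<1/2$ there are a bounded symmetric functional $F$ on $\mathcal M_\infty$ and a sequence $n_j\to\infty$ such that
$$R_{n_j}(F)\lesssim n_j^{-\gamma-1/2},\qquad R_{2n_j}(F)\gtrsim n_j^{-\gamma}.$$

Theorem 1 also explains why none of this appears in [1], whose functionals are convex or concave. The distribution $P_m$ is the average of the empirical distributions of its subsamples of size $n$. For convex or concave $F$, Jensen's inequality therefore shows that the absolute bias cannot increase. The variance bound then gives $R_m(F)\lesssim R_n(F)$.

## IV. Fundamental ideas of our analysis

### A. Variance

A variance bound that holds for every $P$ limits the effect of deleting one observation on the expectation of the MLE. We pass from deletions back to variances with the Efron–Stein inequality.

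**Lemma 1** [11, Thm. 3.1]. Let $W$ be a square integrable function of independent $Z_1,\dots,Z_m$, and let $W_a$ be a square integrable function of all of them except $Z_a$. Then $\mathsf{Var}\,W\le\sum_a\mathbb E(W-W_a)^2$.

### B. Bias

Suppose $R_n(F)\le1$. Resampling $n$ observations changes the expectation of $F$ by at most one, so $k$ rounds of resampling cost at most $k$. Iterating the Bernstein operator in this way is a standard device in converse theorems [4], [5].

After Poissonization, each round is one generation of a Galton–Watson process $(\xi_j)$ with $\mathsf{Poi}(1)$ offspring and $\xi_0=1$. Drawing $m$ samples first amounts to a fraction $n/m$ of a generation. We must therefore compare two populations whose ages differ by a fraction.

We let both populations age for about $k$ generations, and then deform one into the other by changing family sizes one unit at a time. The cost of such a deformation is an energy of the type used in dynamic optimal transport [12], [13].

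The direct deformation changes the expected number of families. This forces a flow through the smallest family sizes and loses a logarithm. We avoid the loss with two deformations that each preserve the expected number of families, separated by $k$ further generations.

We use the following classical local limit theorem.

**Lemma 2** (Kesten, Ney, and Spitzer [14]; see also [15]). If $j,y\to\infty$ with $y/j$ bounded, then $j^2e^{2y/j}\,\mathbb P(\xi_j=y)\to4$.

### C. Lower bounds

Near a uniform distribution on many symbols, $F_2(P_l)$ is very close to $F_2(P)+1/l$. A function of $F_2$ with period $1/n$ ignores this shift when $l=n$, but not when $l=2n$. We use $F_3$ to confine the function to the region where the shift is accurate.

## V. Proofs of the upper bounds

It suffices to treat $S<\infty$ and, by homogeneity, $R_n(F)\le1$. Let $G(P)=\mathbb E_PF(P_n)$. For all $P$,
$$|G(P)-F(P)|\le1,\qquad \mathsf{Var}_P\,F(P_n)\le1. \tag{2}$$
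Along a segment $(1-t)P+tP'$, the Fisher information of $n$ samples is at most $n/(t(1-t))$. The Cramér–Rao inequality gives $|G(P)-G(P')|\le\pi\sqrt n$. After subtracting a constant, we may assume
$$|F|,\ |G|\lesssim\sqrt n. \tag{3}$$
This proves Theorem 1 for bounded $n$, so we assume that $n$ exceeds a large universal constant.

### A. Bounding the variance

Let $\chi$ be $0$ on $[0,\frac14]$, $1$ on $[\frac12,\infty)$, and linear in between. For count vectors $x$, define
$$g(x)=\chi(|x|/n)\,G(x/|x|),\qquad \nabla_ig(x)=g(x)-g(x-e_i),$$
with $g(0)=0$, and $\nabla_ig(x)=0$ when $x_i=0$.

**Lemma 3.** For every count vector $x$,
$$\sum_ix_i(\nabla_ig(x))^2\lesssim1. \tag{4}$$
If $|x|\ge n/2+1$, then also
$$\Big|\sum_i\frac{x_i}{|x|}\nabla_ig(x)\Big|\lesssim\frac{\sqrt{s(x)}}n. \tag{5}$$

Apply Lemma 1 to $W=g(mP_m)=G(P_m)$, with $W_a$ obtained by deleting the $a$th observation. By (4), $\mathsf{Var}\,G(P_m)\lesssim1$. With (2), this proves the variance bound in Theorem 1.

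### B. Bounding the bias

Fix $P$. Given a finite measure $\lambda$ on $\{1,2,\dots\}$, let $K_{i,y}\sim\mathsf{Poi}(np_i\lambda(y))$ be independent. We regard $K_{i,y}$ as the number of families of size $y$ carrying symbol $i$. Put
$$Y^\lambda_i=\sum_yyK_{i,y},\qquad U(\lambda)=\mathbb E\,g(Y^\lambda).$$

Let $T(z,y)=e^{-z}z^y/y!$ for $z,y\ge1$. Then $\mathsf{Poi}(Y^\lambda)$ has the law of $Y^{\lambda T}$, and $T$ preserves $\mu_1$. For $0\le\theta\le1$ and integers $j\ge0$, define
$$\nu_\theta(y)=\frac{e^{-\theta}\theta^{y-1}}{y!},\qquad \nu_{j+\theta}=\nu_\theta T^j.$$
Here $\nu_0$ is the unit mass at $1$ and $\nu_1=\nu_0T$, so the definition is consistent. Also $\nu_j(y)=\mathbb P(\xi_j=y)$.

Write $q_t=\mu_0(\nu_t)$ and $\tau_t(y)=\sum_{z\ge y}\nu_t(z)$. Direct calculation gives $q_{j+\theta}=\int_0^{q_j}e^{-\theta r}dr$, and in particular $q_{j+1}=1-e^{-q_j}$. We have
$$q_t\asymp\frac1{1+t},\qquad|\dot q_t|\lesssim\frac1{(1+t)^2},\qquad\mu_1(\nu_t)=1,\qquad\mu_2(\nu_t)=1+t. \tag{6}$$
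Derivatives in $t$ are taken between consecutive integers.

The next lemma relates $U$ to the bias and bounds the cost of one generation.

**Lemma 4.**

1. $U(\nu_0)=F(P)+O(1)$, and $U(\nu_{n/m})=\mathbb E_PF(P_m)+O(1)$ for every $m\ge n$.
2. If $\lambda\ge0$ and $\mu_1(\lambda)=1$, then
$$|U(\lambda T)-U(\lambda)|\lesssim1+\sqrt{\mu_0(\lambda)\mu_2(\lambda)}+\mu_2(\lambda)/\sqrt n .$$

The following lemma bounds the cost of a deformation.

**Lemma 5.** Let $k\ge1$. Let $(\lambda_t)$ be a path of strictly positive measures, continuously differentiable in the norm $\sum_yy|\lambda(y)|$, with $\mu_1(\lambda_t)=1$ and $\mu_2(\lambda_t)\lesssim k$. Put
$$J(y)=\sum_{z\ge y}\dot\lambda_t(z),\qquad I=\sum_{y\ge1}\frac{J(y)^2}{(y\wedge k)\,\lambda_t(y)}.$$
Then $\big|\frac d{dt}U(\lambda_t)\big|\lesssim\sqrt{(n\wedge kS)\,I}$.

To bound $I$ we need estimates that hold at every family size.

**Lemma 6.** Let $t\ge4$, $y\ge1$, and $w=(1+y/t)^{-4}$. Then:

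1. $\nu_t(y)\gtrsim t^{-2}$ if $y\le3t$;
2. $\tau_t(y)\lesssim(t+y)\,\nu_t(y)$;
3. $\sum_{z\le y}\nu_t(z)\lesssim y/t^2$ and $\big|\sum_{z\le y}\dot\nu_t(z)\big|\lesssim y/t^3$;
4. $\tau_t(y)\lesssim w/t$ and $\dot\tau_t(y)^2\lesssim w\,\tau_t(y)/t^3$.

We now bound the bias. Let $\theta_0=n/m$, and choose $\theta_1\in\{0,1\}$ with $|\theta_0-\theta_1|=\delta$. By Lemma 4(1) and (2),
$$\mathbb E_PF(P_m)-F(P)=U(\nu_{\theta_0})-U(\nu_{\theta_1})+O(1). \tag{7}$$
Let $k=\max\{k_0,\lceil\kappa\rceil\}$, where $k_0$ is a large universal integer. Since $n$ is large, $k\le\sqrt n$.

*1) The route from $\nu_{\theta_0}$ to $\nu_{\theta_1}$.* Define the signed measures
$$\sigma=k^{-2}\big(-\mathbf 1_{(0,k]}+2\cdot\mathbf 1_{(k,2k]}-\mathbf 1_{(2k,3k]}\big),\qquad\sigma'=\sigma T^k.$$
Then $\mu_0(\sigma)=\mu_1(\sigma)=\mu_1(\sigma')=0$. Lemma 6(1) gives $|\sigma|\lesssim\nu_{k+\theta}$ for all $\theta\in[0,1]$, and hence $|\sigma'|\lesssim\nu_{2k+\theta}$.

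Let $\rho=1-q_k$. By (6), $\rho^k$ is bounded away from $0$ and $1$, so
$$\mu_0(\sigma')=\sum_y\sigma(y)(1-\rho^y)=k^{-2}(1-\rho^k)^2\sum_{y=1}^k\rho^y\asymp\frac1k .$$
Put
$$a(\theta)=\frac{q_{2k+\theta_1}-q_{2k+\theta}}{\mu_0(\sigma')},\qquad\lambda_\theta=\nu_{2k+\theta}+a(\theta)\sigma'.$$
The mass $\mu_0(\lambda_\theta)$ does not depend on $\theta$. By (6), $|\dot a|\lesssim1/k$ and $|a(\theta_0)|\lesssim\delta/k$. We follow the route
$$\nu_{\theta_0}\xrightarrow{T^k}\nu_{k+\theta_0}\xrightarrow{\text{(I)}}\nu_{k+\theta_0}+a(\theta_0)\sigma\xrightarrow{T^k}\lambda_{\theta_0}\xrightarrow{\text{(II)}}\lambda_{\theta_1}\xleftarrow{T^{2k}}\nu_{\theta_1}.$$
Here (I) is the straight segment and (II) is the path $\theta\mapsto\lambda_\theta$.

If $k_0$ is large enough, each measure on this route has $\mu_1=1$ and lies between $\frac12\nu_t$ and $\frac32\nu_t$, where $t\le2k+1$ is the corresponding age. By Lemma 4(2) and (6), the $4k$ applications of $T$ change $U$ by $O(k)$ in total.

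*2) The cost of (I).* Parametrize the segment by the coefficient of $\sigma$. Then $J(y)=-\sum_{z<y}\sigma(z)$, which vanishes for $y>3k$ and satisfies $|J(y)|\le2y/k^2$. Lemma 6(1) gives
$$I\lesssim\sum_{y\le3k}\frac{y^2k^{-4}}{(y\wedge k)k^{-2}}\lesssim1 .$$
The parameter interval has length $O(\delta/k)$. By Lemma 5, $U$ changes by $O(\delta\sqrt{n\wedge kS}/k)$.

*3) The cost of (II).* Let $t=2k+\theta$. Since the mass is constant, $J(y)=-\sum_{z<y}\dot\lambda_\theta(z)$. Lemma 6(3) and the bounds on $\dot a$ and $\sigma'$ give $|J(y)|\lesssim y/k^3$. By Lemma 6(1), the terms with $y\le k$ contribute $O(\sum_{y\le k}y/k^4)=O(k^{-2})$ to $I$.

For $y>k$, use $|J(y)|\lesssim|\dot\tau_t(y)|+\tau_t(y)/k$. Parts 4 and 2 of Lemma 6 give
$$\frac{J(y)^2}{k\,\lambda_\theta(y)}\lesssim\frac{w\,\tau_t(y)}{k^4\,\nu_t(y)}\lesssim k^{-3}(1+y/k)^{-3}.$$
These terms also sum to $O(k^{-2})$. The parameter interval has length $\delta$, so $U$ again changes by $O(\delta\sqrt{n\wedge kS}/k)$.

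*4) Conclusion.* By (7),
$$|\mathbb E_PF(P_m)-F(P)|\lesssim k+\min\Big\{\frac{\delta\sqrt n}k,\ \delta\sqrt{\frac Sk}\Big\}.$$
Since $k\ge\kappa$, the minimum is at most $\kappa$ by (1). The bias is therefore $O(1+\kappa)$. With the variance bound, this proves Theorem 1. ∎

## VI. Proofs of the lower bounds

### A. Proof of Theorem 2

Suppose first that $\kappa$ is bounded by a universal constant. The statistic $F_2(P_m)$ takes finitely many values, all rational. Choose a continuous $\psi:[0,1]\to[0,1]$ that vanishes at these values and equals $1$ at an irrational point of $(\frac12,1)$. That point is $F_2(P)$ for some $P\in\mathcal M_2$. Hence $F=\psi(F_2)$ has $R_n(F)\le1\le R_m(F)$.

Now let $\kappa$ be large, and put
$$k=\lfloor\kappa\rfloor,\qquad\omega=\lfloor1/(2\delta)\rfloor,\qquad b=\omega^2k^2,\qquad S_0=bk .$$
Then
$$\tfrac14\le\omega\delta\le\tfrac12,\qquad S_0\le S,\qquad k^4\le bk^2=S_0k\le n. \tag{8}$$
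Write $f=F_2(P)$ and $v=F_3(P)-F_2(P)^2$. These are the mean and variance of $p_Z$ for $Z\sim P$. Define
$$\Phi(P)=\frac{\exp(2\pi\mathrm i\,\omega nf)}{1+S_0f+bnv}.$$
We claim that, for every $l\ge n$ and every $P$,
$$\mathbb E_P\big|\Phi(P_l)-e^{2\pi\mathrm i\omega n/l}\,\Phi(P)\big|^2\lesssim k^{-2}. \tag{9}$$

The theorem follows from (9). Taking $l=n$ shows that the real and imaginary parts of $\Phi$ both have $R_n\lesssim k^{-2}$. Now take $l=m$ and $P$ uniform on $S_0$ symbols. Then $|\Phi(P)|=\frac12$, and $|e^{2\pi\mathrm i\omega n/m}-1|\ge\sqrt2$ by (8). For large $k$, one of the two parts therefore has $R_m\gtrsim1$.

To prove (9), we use a hat to denote evaluation at $P_l$.

**Lemma 7.** For $l\ge4$, we have $\mathbb E\hat f=f+(1-f)/l$, $\mathsf{Var}\,\hat f\le4v/l+2f/l^2$, and
$$\mathbb E(\hat v-v)^2\lesssim\frac{(f^2+v^{2/3})\,v}l+\frac{v+f^2}{l^2}+\frac1{l^4}.$$

Let $u_1=1+S_0f$, $u_2=bnv$, and $u=u_1+u_2$. Let $\Delta=2\pi\omega n(\hat f-f-1/l)$. The modulus in (9) equals $|e^{\mathrm i\Delta}/\hat u-1/u|$, which is at most
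$$\frac{|\Delta|}u+\frac{2|\hat u-u|}{u\,u_1}+\mathbf 1\{\hat u_1<u_1/2\}. \tag{10}$$
We bound the three terms using Lemma 7, (8), and the inequalities $f\le u_1/S_0$ and $v\le u/(bn)$.

For the first term, $\mathbb E\Delta^2\lesssim\omega^2(nv+f)\lesssim u/k^2$.

For the second term,
$$\mathbb E(\hat u_1-u_1)^2\lesssim\frac{S_0^2}{n^2}(1+nv)\lesssim\frac u{k^2},$$
$$\mathbb E(\hat u_2-u_2)^2\lesssim u\,(bf^2+bv^{2/3})+\frac{bu}n+b^2f^2+\frac{b^2}{n^2}.$$
Here $bf^2\le b^2f^2\le u_1^2/k^2$ and $b/n\le k^{-2}$. Also $bv^{2/3}\le u^{2/3}(b/n^2)^{1/3}\le u/k^2$. Thus $\mathbb E(\hat u-u)^2\lesssim u^2u_1^2/k^2$.

For the third term, note that $\mathbb E\hat u_1\ge u_1$ and $v\le F_3(P)\le f^{3/2}$. Chebyshev's inequality gives
$$\mathbb P(\hat u_1<u_1/2)\lesssim\frac{S_0^2}{u_1^2}\Big(\frac{f^{3/2}}n+\frac f{n^2}\Big)\le\frac{\sqrt{S_0}}n+\frac{S_0}{n^2}\lesssim k^{-2}.$$
Each term of (10) thus has second moment $O(k^{-2})$, which proves (9). ∎

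### B. Proof of Corollary 2

For large $n$, let $\phi_n$ be the real functional just constructed, with $S=\infty$ and $m=2n$. Then $|\phi_n|\le1$, $R_n(\phi_n)\lesssim n^{-1/2}$, and $R_{2n}(\phi_n)\gtrsim1$. Since $\phi_n$ is a Lipschitz function of $(f,v)$, Lemma 7 gives $R_l(\phi_n)\le C_n/l$ for some $C_n<\infty$.

Put $F=\sum_jn_j^{-\gamma/2}\phi_{n_j}$, and consider the seminorm $\sqrt{R_l}$ at $l\in\{n_j,2n_j\}$. The terms before the $j$th contribute at most $n_j^{-1/2}\sum_{i<j}\sqrt{C_{n_i}}$. The later terms contribute at most $2\sum_{i>j}n_i^{-\gamma/2}$. Because $0<\gamma<1/2$, both contributions are below $n_j^{-\gamma/2-1/4}$ if $n_1$ is large and $n_j$ grows fast enough. The triangle inequality gives both claims. ∎

## Appendix: Proofs of main lemmas

### A. Proof of Lemma 3

Let $l=|x|$. If $l\le n/4$, every $\nabla_ig(x)$ vanishes. Otherwise let $Q=x/l$. For $i$ in the support of $x$, put
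$$Q^i=\frac{x-e_i}{l-1},\qquad D_i=G(Q)-G(Q^i).$$

Let $1+\Lambda_i$ be the likelihood ratio of $n$ samples from $Q^i$ against $n$ samples from $Q$. Then $D_i=-\mathsf{Cov}_Q(F(P_n),\Lambda_i)$. Since $Q^i-Q=(Q-e_i)/(l-1)$,
$$\mathbb E_Q\Lambda_i\Lambda_j=(1+z_{ij})^n-1,\qquad z_{ij}=\frac{\mathbf 1\{i=j\}/Q_i-1}{(l-1)^2}.$$
Note that $n|z_{ij}|\le n/(l-1)\le6$. By (2) and Cauchy–Schwarz, for all real $c_i$,
$$\Big(\sum_ic_iD_i\Big)^2\le\sum_{i,j}c_ic_j\big[(1+z_{ij})^n-1\big]. \tag{11}$$

The matrix in (11) is a diagonal matrix minus a nonnegative multiple of the all-ones matrix. By the mean value theorem, the entries of the diagonal matrix satisfy
$$(1+z_{ii})^n-\big(1-(l-1)^{-2}\big)^n\le\frac{e^6n}{Q_i(l-1)^2}\lesssim\frac1{x_i}.$$
Taking $c_i=x_iD_i$ gives $\sum_ix_iD_i^2\lesssim1$. Now
$$\nabla_ig(x)=\chi\big(\tfrac{l-1}n\big)D_i+\big[\chi\big(\tfrac ln\big)-\chi\big(\tfrac{l-1}n\big)\big]G(Q).$$
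The last term is $O(n^{-1/2})$ by (3), and it vanishes for $l\ge n/2+1$. This proves (4).

For (5), take $c_i=Q_i$ in (11) and use $(1+z)^n-1\le nz+O(n^2z^2)$. We have $\sum Q_iQ_jz_{ij}=0$ and $\sum Q_iQ_jz_{ij}^2=(s(x)-1)/(l-1)^4$. The right side of (11) is therefore $O(s(x)/n^2)$. ∎

### B. Proof of Lemma 4

Let $h_l(Q)=\mathbb E\,g(X)$, where $X$ is the count vector of $l$ samples from $Q$. Deleting a uniformly chosen sample shows that
$$h_l(Q)-h_{l-1}(Q)=\mathbb E\sum_i\frac{X_i}l\nabla_ig(X).$$
By (4) and Cauchy–Schwarz, this is $O(l^{-1/2})$. Summing this bound, or the bound (5), gives
$$|h_l(Q)-h_{l'}(Q)|\lesssim|\sqrt l-\sqrt{l'}|\qquad(l,l'\ge0), \tag{12}$$
$$|h_l(Q)-h_{l'}(Q)|\lesssim\sqrt{s(Q)}\,|l-l'|/n\qquad(l,l'\ge n/2). \tag{13}$$
By (2), $h_l(Q)=\mathbb E_QF(P_l)+O(1)$ for $l\ge n/2$. In particular, $h_n=F+O(1)$.

For real $x\ge0$, let $\bar g(x)=\mathbb E\,g(\mathsf{Poi}(x))$. If $x\ne0$, then $\bar g(x)=\mathbb E\,h_N(x/|x|)$ with $N\sim\mathsf{Poi}(|x|)$. Since $\mathbb E|\sqrt N-\sqrt{|x|}|\le1$, (12) gives
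$$\bar g(x)=F(x/|x|)+O\big(1+|\sqrt{|x|}-\sqrt n|\big). \tag{14}$$

*Part 1.* Since $U(\nu_0)=\bar g(nP)$, the first claim is a case of (14).

Let $\theta=n/m$. Draw $N\sim\mathsf{Poi}(m)$ samples from $P$, with count vector $X$, and replace each by an independent $\mathsf{Poi}(\theta)$ number of copies. The resulting counts have the law of $Y^{\nu_\theta}$, so $U(\nu_\theta)=\mathbb E\,\bar g(\theta X)$. For $l\ge m/2$, (14) and (12) give
$$\mathbb E[\bar g(\theta X)\mid N=l]=\mathbb E_PF(P_m)+O\big(1+|\sqrt l-\sqrt m|\big).$$
For $l<m/2$ the same estimate follows from (3). Averaging over $N$ proves the second claim.

*Part 2.* Let $x$ be a count vector with $l=|x|\ge n/2$. By (12), $\bar g(x)=h_l(x/l)+O(1)$. Also $g(x)=G(x/l)=h_n(x/l)+O(1)$. Using (13) in this case and (3) otherwise, we obtain for every count vector
$$|\bar g(x)-g(x)|\lesssim1+\sqrt{s(x)}\,\frac{\big||x|-n\big|}n+\sqrt n\,\mathbf 1\{|x|<n/2\}.$$
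Take expectations at $x=Y=Y^\lambda$. We have $\mathbb E\bar g(Y)=U(\lambda T)$, $\mathbb E|Y|=n$, $\mathsf{Var}|Y|=n\mu_2(\lambda)$, and $\mathbb E\,s(Y)\le n\mu_0(\lambda)$. The Cauchy–Schwarz and Chebyshev inequalities finish the proof. ∎

### C. Proof of Lemma 5

Assume $I<\infty$, and write $\lambda=\lambda_t$ and $Y=Y^\lambda$. Since $g$ is bounded, conditioning on the number of families expresses $U$ as an absolutely convergent power series in $\lambda\in\ell^1$. Differentiating it and telescoping gives
$$\begin{aligned}\frac d{dt}U(\lambda_t)&=\sum_inp_i\sum_z\dot\lambda(z)\,\mathbb E[g(Y+ze_i)-g(Y)]\\&=\sum_inp_i\sum_yJ(y)\,\mathbb E\,\nabla_ig(Y+ye_i).\end{aligned}$$

Put $\eta=J/\lambda$ and $V_i=\sum_y\eta(y)K_{i,y}$. For a Poisson variable $K$, we have $\mathbb E[K\psi(K)]=\mathbb EK\cdot\mathbb E\psi(K+1)$. By this identity, the last expression equals $\mathbb E\sum_iV_i\nabla_ig(Y)$. Hence (4) gives
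$$\Big|\frac d{dt}U(\lambda_t)\Big|^2\lesssim\sum_i\mathbb E\frac{V_i^2}{Y_i}, \tag{15}$$
with $0/0=0$.

Fix $i$ with $x=np_i>0$. By Cauchy–Schwarz,
$$\frac{V_i^2}{Y_i}\le\sum_yK_{i,y}\frac{\eta(y)^2}y. \tag{16}$$
The mean of the right side is at most $xI$, so the sum in (15) is at most $nI$.

Next, $\sum_yJ(y)=\frac d{dt}\mu_1(\lambda_t)=0$. Thus $V_i$ is centered, and $\mathbb EV_i^2=x\sum_y\lambda(y)\eta(y)^2\le xkI$. The event $\{Y_i\ge x/2\}$ therefore contributes at most $2kI$ to $\mathbb E[V_i^2/Y_i]$. By (16), the Poisson identity, and Chebyshev's inequality, its complement contributes at most
$$x\sum_y\frac{\lambda(y)\eta(y)^2}y\,\mathbb P(Y_i+y<x/2)\le xI\cdot\frac{4\mu_2(\lambda)}x\lesssim kI .$$
So the sum in (15) is also $O(kSI)$. ∎

### D. Proof of Lemma 6

Since $\nu_\theta(1)\ge e^{-1}$, we have
$$\nu_{j+\theta}\ge e^{-1}\nu_j\qquad(0\le\theta\le1). \tag{17}$$
Let $\bar\nu_j=\nu_j/q_j$ be the law of $\xi_j$ given $\xi_j>0$.

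*Part 1.* By Lemma 2, there is $y_0$ such that $\nu_j(y)\gtrsim j^{-2}$ whenever $j\ge y_0$ and $y_0\le y\le6j$. For $y<y_0<j$, use $\nu_j(y)\ge\nu_{j-1}(y_0)T(y_0,y)$. Only finitely many pairs with $1\le y\le6j$ remain, and $\nu_j(y)>0$ for each. Now apply (17).

*Part 2.* Write $\lambda\preceq\lambda'$ if $\lambda(z)\lambda'(y)\le\lambda(y)\lambda'(z)$ for all $y<z$. All $2\times2$ minors of $T$ are nonnegative, so $T$ preserves this relation by the Cauchy–Binet formula. This is the standard total positivity argument [16].

Clearly $\nu_\theta\preceq\nu_{\theta'}$ for $0\le\theta\le\theta'\le1$. It follows that $\nu_t\preceq\nu_{t'}$ whenever $0<t\le t'$. With $t'=t+y$, Part 1 and (6) give
$$\frac{\tau_t(y)}{\nu_t(y)}\le\frac{\tau_{t'}(y)}{\nu_{t'}(y)}\le\frac{q_{t'}}{\nu_{t'}(y)}\lesssim t+y .$$

*Part 3.* A population of size at most $y$ dies out within $y$ generations with probability at least $(1-q_y)^y\gtrsim1$. By (6),
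$$\nu_j([1,y])\lesssim q_j-q_{j+y}\lesssim y/j^2 .$$
Let $t=j+\theta$ and $q=q_j$. Splitting according to the number $l$ of initial individuals with descendants after $j$ generations gives
$$\nu_t=q\sum_{l\ge1}\nu_{\theta q}(l)\,\bar\nu_j^{*l}.$$
Here $\bar\nu_j^{*l}([1,y])\le\bar\nu_j([1,y])\lesssim y/j$. The coefficients $q\nu_{\theta q}(l)$ sum to at most $q$, and their derivatives in $\theta$ have absolute sum $O(q^2)$. Both claims follow.

*Part 4.* Fix $y$, omit it from the notation, and put $M=w/t^3$. Let $j\ge1$ be any integer with $t/4\le j\le2t$, and let $q=q_j$.

The Poisson moment formulas give $\mathbb E\xi_{i+1}^r-\mathbb E\xi_i^r\lesssim\mathbb E\xi_i^{r-1}$ for $r=2,3,4$. Hence $\mathbb E\xi_j^4\lesssim j^3$. By the Minkowski and Markov inequalities,
$$A_l:=\bar\nu_j^{*l}([y,\infty))\lesssim l^4w,\qquad A_0=0 .$$
Let $\varphi(z)=\mathbb EA_{\mathsf{Poi}(zq)}$. This is the probability that $\mathsf{Poi}(z)$ individuals have at least $y$ descendants after $j$ generations. Therefore
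$$\tau_j=\varphi'(0),\qquad\tau_{j+1+\theta}=\sum_{z\ge1}\nu_\theta(z)\varphi(z)\quad(0\le\theta\le1). \tag{18}$$
Note that $\nu_\theta(z)+|\dot\nu_\theta(z)|\lesssim z/z!$. Since $\varphi(z)\lesssim qwz^4$ for $z\ge1$, we obtain $\tau_t\lesssim w/t=t^2M$.

It remains to show $\dot\tau_t^2\lesssim M\tau_t$.

*Case $\tau_t\ge M$.* We use a discrete form of Glaeser's inequality for nonnegative functions [17]. The derivative $\varphi'''$ is $q^3$ times a Poisson average of third differences of $(A_l)$. Thus $|\varphi'''(z)|\lesssim M(1+z)^4$, and
$$\varphi(z)=\tau_jz+\tfrac12\varphi''(0)z^2+O(Mz^7)\qquad(z\ge1).$$
Insert this in (18) and in the derivative of (18) with respect to $\theta$. By (6),
$$\tau_{j+1+\theta}=\tau_j+\tfrac{1+\theta}2\varphi''(0)+O(M),\qquad\dot\tau_{j+1+\theta}=\tfrac12\varphi''(0)+O(M).$$
The increments $d_j=\tau_{j+1}-\tau_j$ therefore satisfy $d_{j+1}=d_j+O(M)$ throughout our range of $j$.

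Now fix $j=\lfloor t\rfloor-1$, so that $\dot\tau_t=d_j+O(M)$. For integers $1\le r\le j/2$,
$$0\le\tau_{j\pm r}=\tau_j\pm rd_j+O(r^2M).$$
By (17), $\tau_j\lesssim\tau_t$, and hence $|\dot\tau_t|\lesssim\tau_t/r+rM$. Since $1\le\sqrt{\tau_t/M}\lesssim t$, we can choose $r\asymp\sqrt{\tau_t/M}$. This gives the claim.

*Case $\tau_t<M$.* Write $t=j+1+\theta$. By (18), $\tau_t=\sum_{l\ge1}c_lA_l$, where
$$c_l=\frac{q^l}{l!}\sum_z\nu_\theta(z)e^{-zq}z^l\ \ge\ e^{-2}\frac{q^l}{l!}.$$
For $l\le2$ we have $|\dot c_l|\lesssim q^l\lesssim c_l$.

For general $l$, split the sum defining $\dot c_l$. For $z\le2$, use $|\dot\nu_\theta(z)|\le1$ and the lower bound on $c_l$. For $z\ge3$, use Cauchy–Schwarz and $\dot\nu_\theta(z)^2/\nu_\theta(z)\le z^2/z!$. The result is
$$\frac{\dot c_l^2}{c_l}\lesssim\frac{q^l}{l!}\Big(4^l+\sum_{z\ge3}\frac{z^{l+2}}{z!}\Big),\qquad\text{so}\qquad\sum_{l\ge3}\frac{\dot c_l^2}{c_l}A_l\lesssim q^3w\lesssim M.$$
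One more application of Cauchy–Schwarz gives $\dot\tau_t^2\lesssim\tau_t^2+M\tau_t\lesssim M\tau_t$. ∎

### E. Proof of Lemma 7

We use Hoeffding's variance formula for U-statistics [18]. First, $\hat f=1/l+(1-1/l)W$, where $W$ is the U-statistic with kernel $\mathbf 1\{z_1=z_2\}$. It has mean $f$ and variance
$$\frac{4(l-2)v+2(f-f^2)}{l(l-1)}.$$
This gives the claims on $\hat f$.

Next, $\hat v$ is the average, over all $l^4$ quadruples of sample indices, of the kernel
$$\psi=\mathbf 1\{z_1=z_2=z_3\}-\mathbf 1\{z_1=z_2,\ z_3=z_4\}.$$
Group the quadruples by their pattern of equal indices. Then $\hat v$ is a convex combination of U-statistics $W_\pi$, one for each partition $\pi$ of $\{1,2,3,4\}$, with weights at most $l^{|\pi|-4}$.

If $|\pi|=4$, then $W_\pi$ has mean $v$, and
$$\mathsf{Var}\,W_\pi\lesssim\frac{\mathsf{Var}(3p_Z^2-4fp_Z)}l+\frac{\mathbb E\psi^2}{l^2}.$$
Here $\mathbb E\psi^2\le v+2f^2$. With $D=p_Z-f$, we have $3p_Z^2-4fp_Z=-f^2+2fD+3D^2$. Moreover $-f\le D\le v^{1/3}$, because $v\ge p_i(p_i-f)^2$ for every $i$. The variance in the first numerator is therefore $O((f^2+v^{2/3})v)$.

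If $|\pi|=3$, each indicator in $\psi$ still forces two distinct samples to agree. The kernel then has first absolute moment and second moment at most $2f$. Since $v\le f$, it follows that $\mathbb E(W_\pi-v)^2\lesssim f^2+f/l\lesssim f^2+l^{-2}$.

If $|\pi|\le2$, we use $|W_\pi-v|\le2$. Adding the weighted contributions proves the lemma. ∎
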